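# How Many Backup Plans? Tight Bounds on Prearrangements for Packing Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prearrangement is a set of precomputed solutions that contains a feasible, $(1+\epsilon)$-approximate solution for every scenario of an uncertain problem. Kenyon and Sellmann considered $m\times n$ packing programs in which a constant number $k$ of coefficients in each of the matrix, the right hand side and the objective may grow by a factor of up to $C$, at positions not known in advance. Their prearrangement has size $O(m^{2k}n^{2k}\epsilon^{-3k}\log^{3k}C)$. We reduce this to
$$O\big(m^{2k}\,n^{k}\,\epsilon^{-5k/2}\,\log^{k}C\,\log^{k}(1/\epsilon)\big)$$
when $m,n\ge(\log C/\epsilon)^2$. For smaller programs, the last factor becomes $\log^k(C/\epsilon)$. The displayed bound is optimal up to a factor depending only on $k$ if, in addition, $\epsilon$ is small, $C\ge(m/\epsilon)^2$ and $n\ge(m\log C/\epsilon)^{2k}$. If right hand sides may also fall, the last condition can be weakened to $n\ge\sqrt m(\log C/\epsilon)^{2k}$, which covers large square programs.

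## 1 Introduction

Suppose that a factory plans its production overnight. By morning, a few supplies will have changed, a few products will need more of some resource than expected, and a few prices will have moved. Nobody knows which ones, and there will be no time to optimize again. The factory therefore prepares a collection of plans and picks one when the changes are announced. Each plan has to be computed, checked and stored, so we would like to know how many are needed.

**Related Work:** Kenyon and Sellmann [9] formalized this question. Their main theorem treats packing programs in which $k$ coefficients of each of $A$, $b$ and $p$ change substantially and all others change only marginally. They enumerate the positions of the $3k$ coefficients and place a geometric grid on each value. This gives $O(m^{2k}n^{2k}(\log C/\epsilon)^{3k})$ solutions, where $C$ bounds the ratio of the endpoints of each range. (Their count is printed with $1/\epsilon$ in place of $\epsilon^{-3k}$. That is a slip: already $\max x_1+x_2$ with $x_i\le b_i\in[1,2]$ needs $\Omega(\epsilon^{-2})$ solutions.) They also show that the size can be exponential when $k$ is unbounded. We know of no later improvement of their bound, and of no matching lower bound for constant $k$.

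Choosing among finitely many prepared decisions is also the subject of finite adaptability [2], where the usual goal is the worst-case value. Guarantees for each individual scenario are studied in multi-objective optimization [5, 12] and in parametric optimization. Bazgan et al. [1] approximate problems with one parameter in the objective, and Helfrich et al. [7] allow several. In both, the feasible set is fixed. Recently, Nemesch et al. [11] gave approximation schemes for classes of linear programs with one parameter in the right hand side, and achieved minimum cardinality for monotone instances. In these parametric models the directions of change are given in advance. Here they are unknown, and they affect all three parts of the program at once.

**Contribution:** For constant $k$ and $m,n\ge(\log C/\epsilon)^2$, we lower the exponent of $n$ from $2k$ to $k$ and the exponent of $\log C$ from $3k$ to $k$. We also replace $\epsilon^{-3k}$ by $\epsilon^{-5k/2}\log^k(1/\epsilon)$ (Theorem 1). In the parameter ranges given in Theorem 2, every factor of the new bound is necessary, simultaneously, including the logarithms.

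The main new step is to prepare for a change in the matrix without enumerating its column. We set aside capacity in the affected row. The identity of the column then matters only if the current solution uses that column heavily, and few columns can be used heavily.

We use three known ideas. Branching on the failures that hit the current solution is the principle of fault-tolerant trees [4]. Projecting the points of a $\sqrt\epsilon$-net onto a convex body is due to Dudley [6] and to Bronshtein and Ivanov [3]. Our sets $T_j$ below are a simple form of superimposed codes [8].

Theorem 1 also answers part of a question left open in [9]. Matrix ranges may contain zero, provided that each column has an entry that is always positive. The $k$ exceptional profits may have any sign and any size.

## 2 Uncertain Linear Programs

Throughout, $k\ge1$ is constant, hidden constants depend only on $k$, and $0<\epsilon\le1/2$. Logarithms are binary and all data are rational.

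**Definition 1 (Uncertain Packing Program).** *An* uncertain packing program *consists of $m\times n$ matrices $0\le\underline A\le\overline A$, where $\underline A$ has no zero column, and vectors $0<\underline b\le b^0\le\overline b$ and $p^0\ge0$. It has* spread *at most $C\ge2$ if, for all $i,j$,*
$$\overline b_i\le C\,\underline b_i\qquad\text{and}\qquad \overline a_{ij}/\underline b_i\le C\max_h\,\underline a_{hj}/\underline b_h .$$
*We call $\underline A$, $b^0$, $p^0$ the* defaults *and write $L=\log C$.*

**Definition 2 (Scenario and Prearrangement).** *A coefficient with default $c$ is* exceptional *if it lies outside $[c,(1+\epsilon/4)c]$. A* scenario *is a program $\max\{p\cdot x: Ax\le b,\ x\ge0\}$ with $\underline A\le A\le\overline A$ and $\underline b\le b\le\overline b$, in which each of $A$, $b$, $p$ has at most $k$ exceptional coefficients. An* $\epsilon$-approximation *is a feasible $x$ with $(1+\epsilon)\,p\cdot x\ge\mathrm{OPT}$. A* prearrangement *is a set that contains an $\epsilon$-approximation for every scenario.*

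In [9, Theorem 1], all defaults are the lower ends of their ranges. The program is *range-positive*: all coefficients are non-negative and the uncertain ones are positive. The endpoints of each range have ratio at most $C$. This is a special case of our setting, once two degeneracies are removed. A row with $b_i=0$ forces the same variables to zero in all scenarios, and a zero column either is useless or makes all scenarios unbounded.

**Theorem 1.** *Consider an uncertain packing program of spread at most $C$. Call it* large *if $m,n\ge(L/\epsilon)^2$. Let $\Lambda=\log(1/\epsilon)$ if it is large, and $\Lambda=\log(C/\epsilon)$ otherwise. There is a prearrangement $X$ of size $O(N)$, where*
$$N=m^{2k}\,n^k\,\epsilon^{-5k/2}\,L^k\,\Lambda^k .$$
*It can be computed in time polynomial in the input size and $1/\epsilon$, by solving $O(N)$ linear and convex quadratic programs.*

*Given the exceptional coefficients of a scenario, an $\epsilon$-approximation in $X$ can be located with $O(\epsilon^{-2k}\log(mnL/\epsilon))$ arithmetic operations.*

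Let $\eta=\Theta(\epsilon)$ be a sufficiently small power of $1/2$. We first isolate the main step.

**Lemma 1.** *Let $Q=\{x\ge0:A'x\le\mathbf 1,\ x\le u\}$, where $A'\ge0$ has $m$ rows and $0<u_j\le\infty$. At most $k$ columns are* flexible, *and these have finite $u_j$. The others are* ordinary. *They have given profits $p_j\ge0$ and together earn at most a given amount $W'$ on $Q$. For $t,t'\le k$, a* completion *specifies*

- *non-negative profits for the flexible columns,*
- *at most $t$* faults $f$, *each adding some $\Delta_f>0$ to the entry in a row $r_f$ and an ordinary column $j_f$, and*
- *at most $t'$* forbidden *ordinary columns.*

*Call $x\in Q$* admissible *if it satisfies the rows after the faults are added and vanishes on the forbidden columns. There is a set $Y$ of*
$$O\big(\eta^{-k/2}\,(m\eta^{-1}\log\eta^{-1})^{t}\,\eta^{-t'}\big)$$
*vectors such that, for every completion and every admissible $x^*$, some admissible $x\in Y$ has $p\cdot x\ge p\cdot x^*-O(\eta P)$. Here $P=W'+\sum_{j\text{ flexible}}p_ju_j$.*

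**Proof:** Remove the ordinary columns of profit zero, and all ordinary columns if $W'=0$. Rescale the columns so that ordinary columns have profit $W'$ and flexible columns have $u_j=1$. Let $y(x)$ list the sum of the ordinary coordinates of $x$, followed by its flexible coordinates. On $Q$, the entries of $y(x)$ lie in $[0,1]$. Moreover, $p\cdot x=q\cdot y(x)$ for a vector $q\ge0$ with $\|q\|_1=P$. Fix a completion and $x^*$. We may assume $q\ne0$, since otherwise any point $z$ will do below.

*Reserves.* Let $\sigma_f=\Delta_fx^*_{j_f}\le1$ be the extra load caused by fault $f$. Its *reserve* $s_f$ is the largest number in $\{\eta,2\eta,4\eta,\dots,1\}$ that is at most $\max(\sigma_f,\eta)$. Thus $\sigma_f\le2s_f$ and $s_f\le\sigma_f+\eta$. Its *cap* $c_f$ is $s_f/\Delta_f$ rounded down to a multiple of $\eta$.

Obtain $\hat x$ from $x^*$ by lowering each coordinate that has a fault by $2\eta$, stopping at zero. Since
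$$x^*_{j_f}=\frac{\sigma_f}{s_f}\cdot\frac{s_f}{\Delta_f}\le\frac{\sigma_f}{s_f}\,c_f+2\eta,$$
we have
$$s_f\,\hat x_{j_f}\le\sigma_f\,c_f. \tag{1}$$
If $c_f=0$, then $\hat x_{j_f}=0$. In this case we discard the fault and declare its column forbidden. The remaining faults and the forbidden columns are called *items*. There are at most $t+t'$ of them.

*The net.* Choose $\tau>0$ so that the largest coordinate of $z^*=y(\hat x)+\tau q$ equals $2$. Then $\tau\|q\|_\infty\ge1$. Keep that coordinate, and round the at most $k$ others to a fixed grid in $[0,2]$ of mesh $1/\lceil\eta^{-1/2}\rceil$. This gives one of $O(\eta^{-k/2})$ points $z$, with $\|z-z^*\|^2\le k\eta$.

*The trees.* A root is labelled by $z$, the number of forbidden columns, and the pairs $(r_f,s_f)$. There are $O(\eta^{-k/2}(m\log\eta^{-1})^t)$ such labels. At the root all items are *open*, and each edge *closes* one item.

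At each node we compute an $x$ that minimizes $\|y(x)-z\|^2$ under the following constraints: $0\le x\le u$, the ordinary coordinates sum to at most $1$, the closed forbidden columns are zero, and
$$A'x+\sum_{f\text{ open}}s_f\,\mathbf e_{r_f}+\sum_{f\text{ closed}}\frac{s_f}{c_f}\,x_{j_f}\,\mathbf e_{r_f}\le(1+k\eta)\mathbf 1. \tag{2}$$
We then apply the first of these rules that fits.

1. If an open fault has $x_{j_f}>c_f$, close it along an edge labelled $(f,j_f,c_f)$. The cap is a positive multiple of $\eta$ below $x_{j_f}$. Hence there are at most $\sum_{j\text{ ordinary}}x_j/\eta\le1/\eta$ possible pairs $(j_f,c_f)$.
2. If an open forbidden column has $x_j>\eta$, close it along an edge labelled by the item and $j$. There are at most $1/\eta$ possible $j$.
3. Otherwise, split the ordinary columns with $x_j\le\eta$ greedily into at most $1/\eta+1$ groups, each of total value at most $2\eta$. For every open forbidden column, set its group to zero. Divide by $1+k\eta$ and output the result.

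The program at a node depends only on the labels leading to it. We can therefore build the trees in advance for all labels and all choices of groups, discarding infeasible nodes. Each item contributes at most one choice among $O(1/\eta)$ options. So each tree has $O(\eta^{-t-t'})$ nodes and outputs. Let $Y$ be the set of all outputs.

*Admissibility.* Follow the path of our completion. By (1) and $s_f\le\sigma_f+\eta$, each fault contributes at most $\sigma_f+\eta$ to (2) at $\hat x$. Hence $\hat x$ is feasible at every node of the path, and the path reaches rule 3. There, a closed fault has $\Delta_f\le s_f/c_f$, and an open fault has $\Delta_fx_{j_f}\le\Delta_fc_f\le s_f$. So (2) covers the true load, and the output is admissible.

*Value.* At the last node, put $d=y(\hat x)-y(x)$ and $\zeta=z-z^*$. Optimality of $x$ gives $\|\tau q+\zeta+d\|^2\le\|\tau q+\zeta\|^2$. Therefore
$$2\tau\,q\cdot d\le-2\,\zeta\cdot d-\|d\|^2\le\|\zeta\|^2\le k\eta,$$
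and so $q\cdot d\le k\eta P$. Passing from $x^*$ to $\hat x$, zeroing the groups, and dividing by $1+k\eta$ each lose $O(\eta P)$ as well. $\square$

**Proof of Theorem 1:** We first remove the marginal changes, as in [9]. Resetting all non-exceptional coefficients to their defaults lowers the optimum by a factor of at most $(1+\epsilon/4)^2$. A feasible solution of the reset scenario, divided by $1+\epsilon/4$, is feasible for the original one, whose profits are at least as high. Since $(1+\epsilon/4)^3(1+\epsilon/50)\le1+\epsilon$, it suffices to lose a factor $1-O(\eta)$ on reset scenarios. The stored vectors are divided by $1+\epsilon/4$ at the very end.

Next, round each exceptional $b_i$ down to a number $\underline b_i(1+\eta)^\ell$ with $\ell$ an integer. This costs a factor $1+\eta$ and leaves $O((mL/\eta)^k)$ possible vectors $b$. Let $V$ be the optimum of the resulting scenario.

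Call the exceptional matrix entries *faults*, and let $J$ be the set of columns with exceptional profit. A column is *hit* if it is in $J$ or contains a fault, so at most $2k$ columns are hit. Let $U_j=1/\max_i(a_{ij}/b_i)$ be the largest feasible value of $x_j$. Note that $p_jU_j\le V$.

**Prearrangement:** We describe which vectors are stored for a given scenario. They depend only on a short record, and the algorithm runs through all possible records.

*Step 1: heavy columns.* Round the exceptional $b_i$ further down to numbers $\underline b_i2^\ell$. This gives one of $O((mL)^k)$ vectors $\tilde b$, with $\tilde b\le b\le2\tilde b$. Starting from $K=\emptyset$, compute an optimal solution $x$ of
$$\max\{p^0\cdot x:\underline Ax\le\tilde b,\ x\ge0,\ x_K=0\},$$
and let $W$ be twice its value. If some hit column has $p^0_jx_j>W/(8k)$, add the first such column to $K$ and repeat.

Each round has at most $4k$ columns above the threshold, and at most $2k$ columns are added. So, given $\tilde b$, there are $O(1)$ possible outcomes $(K,W)$. At the end, zeroing the hit columns of $x$ gives a feasible solution of the scenario with value at least $W/4$. Together with $b\le2\tilde b$, this shows
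$$W\le4V,\qquad\text{and}\qquad\sum_{j\notin K}p^0_jx_j\le W\ \text{ for all }x\ge0\text{ with }\underline Ax\le b. \tag{3}$$

*Step 2: sparse vectors (large programs only).* For $j\in J\cup K$, let $v_j$ be the power of two in $[U_j,2U_j)$. Store all vectors supported on $J\cup K$ whose $j$-th coordinate is a multiple of $\eta v_j$ in $[0,v_j]$.

*Step 3: recorded faults.* Scale the rows so that $b=\mathbf 1$. Then scale the columns so that each column of $\underline A$ has maximum entry $1$. In these units $C^{-2}\le U_j\le1$. Let $u_j$ be the power of two in $[U_j,2U_j)$. Then $p_ju_j\le2V$, and $u_j=1$ for a column without faults.

Delete the columns of $J$ with $p_j\le0$. For large programs, also delete the columns of $K\setminus J$ with $p_ju_j\le\eta W$, and abandon the record if some column of $K\setminus J$ has $p_ju_j\ge2W/\eta$.

For each remaining $j\in J\cup K$, record $u_j$. For each fault in such a column, let $\Delta_f$ be its increase over the default, so that $\Delta_fu_j<2$. Record its row, and record $\Delta_f$ rounded up to a multiple of $\eta/u_j$.

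*Step 4: deep columns (large programs only).* A remaining column $j\in J\setminus K$ is *deep* if $u_j\le\eta^3$. We record the identities of all columns of $J$ except the deep ones. For a deep column we record a set $T_j$ instead.

To define $T_j$, split the columns into consecutive blocks of length $B=\eta/u_j$, the last one possibly shorter. Number the positions in the block of $j$ in binary. For every other hit column in this block, choose a bit in which its position differs from that of $j$. Let $T_j$ consist of the columns of the block that agree with $j$ in the chosen bits. Then $T_j$ contains $j$, contains no other hit column, and satisfies $u_j|T_j|\le\eta$.

*Step 5: the remaining faults.* Apply Lemma 1 to the following columns.

- Each remaining non-deep column of $J$ is flexible, with its recorded faults added and with bound $u_j$.
- Each deep column $j$ has a flexible *stand-in* with bound $u_j$. Its only nonzero entries are the recorded increases of column $j$.
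- Each remaining column of $K\setminus J$ is ordinary, with its recorded faults added and with bound $u_j$.
- All other undeleted columns, including the deep columns themselves, are ordinary. They have their default entries and profits, and no upper bound.

These data depend only on the record. By (3), we may take $W'=W+\sum p_ju_j=O(V)$, where the sum runs over the remaining columns of $K\setminus J$. Let $t$ be the number of faults outside $J\cup K$, and let $t'$ be the number of deep columns.

For each vector of $Y$, add the value of the stand-in of each deep column $j$ to all coordinates in $T_j$, and drop the stand-ins. Divide by $1+k\eta$, and store the result in the original units.

**Solution Lookup:** The record can be computed from the exceptional coefficients. Rounding is done by binary search, and $K$ is found by following the stored branching of Step 1. To compute $U_j$ and the scaling of column $j$, we keep the $2k+1$ largest ratios $\underline a_{ij}/b^0_i$ of each column.

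Once $z$ and the reserves are fixed, a tree of Lemma 1 is traversed by inspecting only the hit columns. We try all $z$, all reserves, and all vectors of Step 2, skipping the choices that lead to no stored vector. This yields $O(\eta^{-2k})$ candidates, each found with $O(1)$ dictionary searches.

With each vector $x$ we keep $\underline Ax$, $p^0\cdot x$, and the list of rows in which $\underline Ax$ exceeds $b^0$. If this list has more than $k$ rows, $x$ is infeasible. Otherwise only the listed rows and the rows with exceptional data need to be checked. So feasibility and value take $O(1)$ operations, and we return the best feasible candidate.

**Correctness:** Let $x^*$ be optimal. Suppose first that the program is large and $W\le\eta V$. By (3), restricting $x^*$ to $J\cup K$ loses at most $\eta V$. Rounding down to the grid of Step 2 preserves feasibility and loses at most $2\eta V$ per column.

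In all other cases, the record is not abandoned: for a large program we then have $p_ju_j\le2V<2W/\eta$. The deletions of Step 3 lose $O(\eta V)$. Since $x^*_j\le u_j$, the rounding of the recorded faults adds at most $k\eta$ to each row.

Consider the completion in which the flexible columns have their true profits, the faults are those outside $J\cup K$, and the deep columns are forbidden. Zero the deleted coordinates of $x^*$, move each deep coordinate to its stand-in, and divide by $1+k\eta$. The result is admissible and has value $(1-O(\eta))V$. Since $P=O(V)$, Lemma 1 provides an admissible vector of $Y$ with value $(1-O(\eta))V$.

Now spread the stand-ins of this vector over the sets $T_j$. A deep column $j$ receives exactly the value of its stand-in, and its faults are already accounted for by the stand-in. The other members of $T_j$ are not hit, so they have default entries and non-negative profits. The default entries of $T_j$ add at most $u_j|T_j|\le\eta$ to each row. Dividing by $1+k\eta$ therefore gives a feasible solution of value $(1-O(\eta))V$.

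**Complexity:** In Step 2, the set $J\cup K$ has $O((mL)^kn^k)$ possibilities. In the original units, each $U_j$ ranges over an interval of ratio at most $C^2$, so each of the at most $2k$ coordinates has $O(L/\eta)$ possibilities. The total is $O(m^kn^kL^{3k}\eta^{-2k})$, which is $O(N)$ because $m\ge L^2$.

For Steps 3 to 5, fix $b$ and $K$. Also fix the pattern: the number of columns and faults of each kind, and which recorded faults lie in which columns. There are $O(1)$ patterns. The remaining choices contribute the following factors.

- A recorded fault contributes $O(m/\eta)$.
- A fault outside $J\cup K$ contributes $O(m\eta^{-1}\log\eta^{-1})$, by Lemma 1.
- A remaining column of $K\setminus J$ contains a fault, and $u_j$ has $O(L)$ possible values. For large programs it has $O(\log\eta^{-1})$, because $\eta W<p_ju_j<2W/\eta$.
- A column of $J$ that is deleted or has no fault contributes $O(n)$.
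- A remaining column of $J$ with a fault contributes $O(nL)$ if the program is not large. If the program is large, it contributes $O(L)=O(n)$ when it lies in $K$, and $O(n\log\eta^{-1})$ when it is neither in $K$ nor deep.

It remains to count the deep columns. Here $B$ is a power of two, is at least $\eta^{-2}$, and has $O(L)$ possible values. There are $O((n/B)\log^{2k}B)$ possible sets $T_j$ if $B\le n$, and $O(\log^{2k}n)$ otherwise. Including the factor $1/\eta$ from Lemma 1, a deep column contributes
$$O\Big(\frac1\eta\Big(\sum_B\frac nB\log^{2k}B+L\log^{2k}n\Big)\Big)=O(n),$$
because $\log^{2k}B=O(\sqrt B)$ and $L/\eta=O(\sqrt n)$.

Charge each logarithmic factor of a column to a fault in that column. Then each fault costs $O(m\Lambda/\eta)$ and each member of $J$ costs $O(n)$. With the right hand side and the net, the total is
$$O\big((mL/\eta)^k\cdot(m\Lambda/\eta)^k\cdot n^k\cdot\eta^{-k/2}\big)=O(N).$$
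The same count bounds the number of programs solved. Each has polynomial encoding length, and convex quadratic programs with rational data can be solved exactly in polynomial time [10]. $\square$

## 3 Limits of Prearrangement

We now show that Theorem 1 gives the right order of magnitude. All our instances are range-positive, with ranges of ratio at most $C$, also in the objective.

**Theorem 2.** *Let $\epsilon$ be sufficiently small in terms of $k$, let $C\ge(m/\epsilon)^2$ and $m\ge(L/\epsilon)^2$, and put*
$$N=m^{2k}\,n^k\,\epsilon^{-5k/2}\,L^k\log^k(1/\epsilon).$$
*In each of the following cases there is an instance with at most $m$ rows and $n$ columns for which every prearrangement has the stated size.*

- *(a) Size $\Omega(N)$, if $n\ge(mL/\epsilon)^{2k}$. All defaults are the lower ends of their ranges.*
- *(b) Size $\Omega(N)$, if $n\ge\sqrt m\,(L/\epsilon)^{2k}$. Here $b^0=\overline b$, and the other defaults are the lower ends.*
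- *(c) Size $\Omega(N/L^k)$, if $n\ge m\ge(L/\epsilon)^{4k}$. All defaults are the lower ends.*

Parts (a) and (c) concern exactly the setting of [9, Theorem 1]. Part (b) uses the freedom, mentioned in [9], to place a default elsewhere in its range.

**Proof:** We construct a family of scenarios such that a near-optimal solution reveals which scenario it was made for.

**Construction:** Put $D=2k+1$, $\kappa=10k\epsilon$ and $n'=\lfloor n/(3k)\rfloor$. Let $H=1$ for (a), and $H=4k$ for (b) and (c). Let $M=\Theta(m)$ be the largest $H$-th power of an integer with $3kM+H\le m$. We write each index in $[M]$ with $H$ digits in base $M^{1/H}$. Let $B$ be the largest $D$-th power of an integer with $B\le C^{1/4}$. Choose three rational grids:

- $\mathcal B\subset[B,B^2]$, of size $\Theta(L/\epsilon)$, with consecutive ratios at least $1+2\kappa$;
- $\mathcal A\subset[4,1/(10\kappa)]$, of size $\Theta(\epsilon^{-1}\log\epsilon^{-1})$, with consecutive ratios at least $1+12\kappa$;
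- $\mathcal W\subset[1,2]$, of size $\Theta(\epsilon^{-1/2})$, whose square roots are at least $4\sqrt{H\kappa}$ apart.

We take the elements of $\mathcal B$ and $\mathcal W$ to be $D$-th powers of rationals, so that all profits are rational.

For $g\in[k]$ and $i\in[M]$, there is a *supply row* $S_{gi}$ whose right hand side has range $[B,2B^2]$ and default $2B^2$. There is also a *shared row* $R_{gi}$ with right hand side $5$. For each $h\in[H]$ there is a *track row* with right hand side $1$.

A *production column* is indexed by a track $h$, digits $\lambda=(\lambda_1,\dots,\lambda_k,\lambda'_1,\dots,\lambda'_k)$, and vectors $v\in\mathcal B^k$ and $w\in\mathcal W^k$. Its profit is $(\prod_gv_gw_g)^{1/D}/H$, and its nonzero entries are:

- $1$ in track row $h$;
- $v_g/H$ in $S_{gi}$ if the $h$-th digit of $i$ is $\lambda_g$, and $2v_g/H$ otherwise;
- $w_g/H$ in $R_{gi}$ if the $h$-th digit of $i$ is $\lambda'_g$, and $2w_g/H$ otherwise.

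There are $O(M^{2k/H}L^k\epsilon^{-3k/2})$ production columns. In each case this is at most $n/3$ for small $\epsilon$.

For $g\in[k]$ and $j\in[n']$ there is an *option column* $(g,j)$. It has default profit $1$ and default entry $1$ in every row $R_{gi}$, all with range $[1,C]$. Its other entries are zero.

A *test scenario* chooses, for each $g$,
$$i_g,r_g\in[M],\quad j_g\in[n'],\quad\beta_g\in\mathcal B,\quad\omega_g\in\mathcal W,\quad\alpha_g\in\mathcal A.$$
Put $\Gamma=(\prod_g\beta_g\omega_g)^{1/D}/D$. For small $\epsilon$ we have $4\le\Gamma\le2B/D$. The scenario sets the right hand side of $S_{gi_g}$ to $\beta_g$. It sets the entry of column $(g,j_g)$ in row $R_{gr_g}$ to $\alpha_g$, and the profit of that column to $\Gamma\alpha_g/\omega_g$. All these values lie in their ranges, and there are $\Theta(N)$ test scenarios.

**The optimum:** Measure profits in units of $\Gamma$. Assign the dual price $1/H$ to each track row, $1/\beta_g$ to $S_{gi_g}$, $1/\omega_g$ to $R_{gr_g}$, and zero to all other rows.

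For a production column, let $a_1,\dots,a_{2k}$ be the ratios $v_g/\beta_g$ and $w_g/\omega_g$. Each ratio corresponds to one digit of $\lambda$. Call this digit *wrong* if it differs from the $h$-th digit of the corresponding index $i_g$ or $r_g$. The reduced cost of the column is
$$\frac1H\Big(1+\sum_la_l-D\Big(\prod_la_l\Big)^{1/D}+\sum_{l\text{ wrong}}a_l\Big).$$
Fix any $l$, and apply the inequality of arithmetic and geometric means to $\sqrt{a_l}$, $\sqrt{a_l}$ and the other $2k-1$ ratios. This shows that the first three terms in the bracket sum to at least $(\sqrt{a_l}-1)^2$. In particular, the reduced cost is non-negative.

If a digit is wrong, the reduced cost is at least $1/(2H)\ge8\kappa$, because $(\sqrt a-1)^2+a\ge1/2$. If $w\ne\omega$, it is at least $8\kappa$ by the spacing of $\mathcal W$. Column $(g,j_g)$ has reduced cost zero. Every other option column has reduced cost $1/\omega_g-1/\Gamma\ge1/4$. So the prices are dual feasible.

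In each track, put value $1$ on the column with no wrong digit, $v=\beta$ and $w=\omega$. Put value $(5-\omega_g)/\alpha_g\le1$ on column $(g,j_g)$. This solution is feasible, makes all priced rows tight, and uses only columns of reduced cost zero. It is therefore optimal, and
$$\mathrm{OPT}=\Gamma\Big(1+k+\sum_g5/\omega_g\Big)\le(6k+1)\,\Gamma. \tag{4}$$

**Decoding:** We claim that a feasible $x$ of value at least $\mathrm{OPT}-\kappa\Gamma$ determines the test scenario. The gap to the optimum is the sum of price times slack over the rows, plus the sum of reduced cost times value over the columns. All terms are non-negative, and in our units they total at most $\kappa$.

Each track row thus has slack at most $H\kappa\le1/16$. Production columns with a wrong digit or with $w\ne\omega$ carry total value at most $1/8$. So in each track, the columns with the correct pair $(\lambda,w)$ carry more than $1/2$ out of a total of at most $1$. This determines all $i_g$, $r_g$ and $\omega_g$.

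The load of $S_{gi_g}$ lies in $[(1-\kappa)\beta_g,\beta_g]$. By the spacing of $\mathcal B$, this determines $\beta_g$.

Let $\rho$ be $5$ minus the load that the production columns put on $R_{gr_g}$. This number is now determined, and $\rho\ge1$. The row has slack at most $2\kappa$, and the option columns $(g,j)$ with $j\ne j_g$ carry total value at most $4\kappa$. Hence
$$(1-6\kappa)\rho\le\alpha_g\,x_{(g,j_g)}\le\rho .$$
Since $\alpha_g\le1/(10\kappa)$, we get $x_{(g,j_g)}>4\kappa$, which identifies $j_g$. The same two inequalities then determine $\alpha_g$, by the spacing of $\mathcal A$. This proves the claim.

**Part (b):** By (4), every $\epsilon$-approximation is within $\kappa\Gamma$ of the optimum. So different test scenarios need different solutions.

**Part (a):** Here $H=1$. Replace the entries $2v_g$ in the supply rows by $0$. Give the supply rows the range $[\epsilon/(kM),B^2]$, which has ratio at most $C$, and put the default at its lower end. A test scenario now raises the right hand side of $S_{gi_g}$ to $\beta_g$. The optimal solution found above remains feasible.

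Let $x$ be an $\epsilon$-approximation. A production column with $\lambda_g\ne i_g$ for some $g$ has an entry of at least $B$ in a supply row that is at its default. These columns therefore carry total value at most $\epsilon/B$, and earn at most $2\epsilon\le\epsilon\Gamma$.

Zeroing them gives a vector $x'$ that is feasible for the corresponding test scenario of the unmodified construction. It is within $(6k+2)\epsilon\Gamma\le\kappa\Gamma$ of the optimum there. In particular, the load of $S_{gi_g}$ is at least $(1-\kappa)\beta_g$. So $S_{gi_g}$ is the only supply row with index $g$ in which $x$ exceeds the default capacity. Thus $x$ determines all $i_g$, hence $x'$, and hence the scenario.

**Part (c):** In the unmodified construction, freeze the supply rows at the values given by $i_g=1$ and $\beta_g=B$. This leaves $\Theta((mn\,\epsilon^{-3/2}\log\epsilon^{-1})^k)$ test scenarios, none of which changes the right hand side. They all satisfy $\Gamma_0\le\Gamma\le2\Gamma_0$, where $\Gamma_0=B^{k/D}/D$.

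Add $k$ groups of $M$ new variables of profit $\Gamma_0/M$. Each is constrained only by its own upper bound, which has range $[1,2M]$ and default $1$. A test scenario also raises one bound in each group to a value from a grid of spacing $3\kappa M$ in $[M,2M]$.

The total optimum is at most $(9k+1)\Gamma$. So an $\epsilon$-approximation is within $\kappa\Gamma$ of the optimum in each of the two independent parts. The old part is decoded as before. In the new part, each raised variable is within $2\kappa M$ of its bound, and in particular exceeds $1$. This identifies both the variable and its bound. The count thus gains a factor $\Theta((m/\epsilon)^k)$. $\square$

**Corollary 1.** *Under the hypotheses of Theorem 2(a), the worst-case size of a smallest prearrangement in the setting of Kenyon and Sellmann is*
$$\Theta\big(m^{2k}\,n^k\,\epsilon^{-5k/2}\log^kC\,\log^k(1/\epsilon)\big).$$
*Under the hypotheses of Theorem 2(b), the same holds for the programs of Definition 1.*

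## 4 Practical Considerations

The hidden constants grow quickly with $k$, and we have not tried to optimize them. The part of the construction most likely to be useful in practice is Lemma 1, which prepares for a fault in any column at a cost independent of $n$.

Our lookup time is polynomial in $1/\epsilon$, whereas that of [9] is logarithmic. In their setting, we can recover their lookup time by tabulation. Round the exceptional entries of $A$ up, and those of $b$ and $p$ down, on geometric grids of ratio $1+\eta$, staying within the ranges. For each rounded scenario, store a pointer to the answer of our lookup. This loses another factor $1+O(\eta)$ and answers a query with $O(\log(mnL/\epsilon))$ operations. The table has the same order of size as theirs, but it holds only pointers to the $O(N)$ plans.

Finally, although zero is harmless in the ranges of $A$ and $p$ under Definition 1, it cannot be allowed in the ranges of $b$. The program $\max x$ with $0\le x\le b$ and $b\in[0,1]$ has no finite prearrangement.

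## 5 Conclusions

For constant $k$, in the parameter ranges of Corollary 1, we have determined how many backup plans a packing program needs. An exceptional right hand side multiplies the count by $m\epsilon^{-1}\log C$, an exceptional matrix entry by $m\epsilon^{-1}\log\epsilon^{-1}$, and an exceptional profit by $n\epsilon^{-1/2}$.

Several questions remain open. For square programs whose right hand sides can only grow, Theorem 1 and Theorem 2(c) differ by a factor $\log^kC$. We have not determined the optimal size when $C$ is small compared with $m$, nor the optimal dependence on $k$. Lemma 1 also uses the fact that matrix entries only grow and that lowering a variable preserves feasibility. What are the right bounds when matrix entries may fall, and for covering programs?
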